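# A SELF-NORMALIZED TAIL BOUND FOR QUADRATIC FORMS IN INDEPENDENT RANDOM VARIABLES AND THE AMOUNT OF SYMMETRY IT REQUIRES

Claude

*Autonomous unpublished manuscript*

Suppose that $X_i$, $-\infty<i<\infty$, are independent and that $|E\tau(sX_i)|\le K\,E[\tau(sX_i)^2]$ for all $i$ and $s$, where $\tau(u)=\max(-1,\min(u,1))$. No moments are assumed. For a real symmetric matrix with zero diagonal put $S_N=\sum_{|i|,|j|\le N}a_{ij}X_iX_j$, and let $\Lambda(X)$ and $\|A(X)\|$ be the Hilbert–Schmidt and operator norms of the random matrix of terms $((a_{ij}X_iX_j))$. It is shown that $S_N$ converges almost surely on $[\Lambda(X)<\infty]$ and that, with an absolute constant $C$,

$$P\big[\sup\nolimits_N|S_N|>C(1+K)^2\big(x^{1/2}\Lambda(X)+x\|A(X)\|\big)\big]\le e^{-x}\qquad\text{for } x\ge1 .$$

For nondegenerate identically distributed variables, the hypothesis is necessary for either conclusion to hold for all such matrices, and the order $(1+K)^2$ is exact. In that case it is also necessary and sufficient for convergence in probability of these forms to imply almost sure convergence. The bound comes from a self-normalized symmetrization inequality for nonnegative functions which are convex in each variable.

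*AMS subject classifications.* Primary 60E15; Secondary 60F15.

*Key words and phrases.* Quadratic forms, tail probabilities, self-normalization, symmetrization.

---

Let $X=\{X_i\}_{i=-\infty}^\infty$ have independent real coordinates, and let $((a_{ij}))$ be a real matrix with $a_{ij}=a_{ji}$ and $a_{ii}=0$. All coefficient matrices below are of this kind; diagonal terms are treated in a separate remark. For a real sequence $y$ set

$$S_N(y)=\sum_{i,j=-N}^N a_{ij}y_iy_j,\qquad A(y)=((a_{ij}y_iy_j)),\qquad \Lambda(y)^2=\sum_{i,j}a_{ij}^2y_i^2y_j^2 .$$

The norm of $A(y)$ on $l_2$ satisfies $\|A(y)\|\le\Lambda(y)\le\infty$. We write $S_N=S_N(X)$ and $S_N^{(s)}=S_N(X-X')$, where $X'$ is an independent copy of $X$. The $\varepsilon_i$ are independent symmetric signs, $\varepsilon y=\{\varepsilon_iy_i\}$, and $0/0=0$.

Hanson and Wright [10] bounded the tail of $\lim S_N$ for symmetric variables with subgaussian tails, and Wright [19] removed the symmetry by passing to $S_N^{(s)}$. Rudelson and Vershynin [17] replaced the norm of $((|a_{ij}|))$ in that bound by the norm of $((a_{ij}))$. For symmetric variables, however, these results say more than they state, because they can be applied conditionally on the $|X_i|$, as Efron [5] did for sums. The tail hypothesis then disappears, and with Doob's inequality one obtains

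$$P\big[\sup\nolimits_N|S_N|>B\big(x^{1/2}\Lambda(X)+x\|A(X)\|\big)\big]\le e^{-x}\qquad\text{for all }x\ge1, \tag{1}$$

where $B$ is an absolute constant. Both norms in (1) are computed from the observed terms.

This note asks whether symmetry can be removed from (1) as well. Conditioning no longer helps, since the sign of $X_i$ may be a function of $|X_i|$. Symmetrizing as in [19] changes the normalization along with the form. The answer involves the truncation $\tau(u)=\max(-1,\min(u,1))$. Call a random variable $\xi$ *$K$-balanced* if

$$|E\tau(s\xi)|\le K\,E[\tau(s\xi)^2]\qquad\text{for all real } s. \tag{2}$$

Symmetric variables are $0$-balanced. We will see that every variable with mean zero and finite variance is $K$-balanced for some $K$, and that so are certain positive variables.

The closest earlier results concern the ratio $\sum_1^nX_i/(\sum_1^nX_i^2)^{1/2}$ for identically distributed variables. Giné, Götze and Mason [7] showed that it is uniformly subgaussian if it is bounded in probability. Griffin [9] determined when this happens, and (2) is an equivalent form of his criterion. Ge, Sang and Shao [6] found logarithmic asymptotics for self-normalized degenerate $U$-statistics with a fixed kernel, assuming attraction to the normal law. Nonasymptotic self-normalized bounds without symmetry are given in [3], [15] and [16]; there the normalization involves the underlying distribution, an added constant or an iterated logarithm. The extensions of the Hanson–Wright bound in [8], [14] and [18] use nonrandom norms under tail or moment hypotheses. Convergence of $S_N$ for symmetric variables was studied by Kwapień and Woyczyński [13].

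**THEOREM 1.** *If every $X_i$ is $K$-balanced, then $S_N$ converges almost surely on the event $[\Lambda(X)<\infty]$, and (1) holds with $B=C(1+K)^2$, where $C$ is an absolute constant.*

A converse is given in Theorem 3. We deduce Theorem 1 from the following inequality.

**THEOREM 2.** *Let $X_1,\dots,X_n$ be independent and $K$-balanced, and put $L=4K+5$. If $\Phi:\mathbb R^n\to[0,\infty)$ is convex in each variable separately and $\Phi^*(y)=(E[\Phi(L\varepsilon y)^2])^{1/2}$, then*

$$E\left[\frac{\Phi(X_1,\dots,X_n)}{\Phi^*(X_1,\dots,X_n)}\right]\le1. \tag{3}$$

For symmetric variables (3) holds with $L=1$, and with the mean in place of the root mean square, simply by invariance; see, for example, [11]. Our induction on the coordinates is modelled on the hypercontraction arguments of Bonami [1] and Kwapień and Szulga [12]. To carry the denominator through the induction, we delete each coordinate with probability $1/4$.

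**PROOF OF THEOREM 2.** We begin with one variable. Let $\xi$ be $K$-balanced, let $\phi:\mathbb R\to[0,\infty)$ be convex, and let $w$ be a Borel function with $0\le w\le w(0)<\infty$. With $\phi^*(y)=[\frac12\phi(Ly)^2+\frac12\phi(-Ly)^2]^{1/2}$, we claim that

$$E[\phi(\xi)w(\xi)]\le\tfrac14\,\phi(0)w(0)+\tfrac34\,E[\phi^*(\xi)w(\xi)]. \tag{4}$$

We may assume that $w(0)=1$ and that the right side is finite. If $\phi(0)=0$, then $\phi(y)\le\phi(Ly)/L\le2^{1/2}\phi^*(y)/L$ and (4) follows. So we may also assume that $\phi(0)=1$.

Choose a linear function $\ell$ with $\phi\ge1+\ell$, and set

$$r=\phi-1-\ell,\qquad u=L\ell,\qquad \Delta=\phi^*-1 .$$

The function $r$ is convex and nonnegative, and $r(0)=0$. Hence

$$Lr(y)\le r(Ly)+r(-Ly)=\phi(Ly)+\phi(-Ly)-2\le2\Delta(y),$$

and therefore

$$L(\phi-1)=u+Lr\le\tau(u)+|u-\tau(u)|+2\Delta. \tag{5}$$

Next, $\phi(\pm Ly)\ge(1\pm u(y))^+$. Where $|u|\le1$ this gives $\phi^*\ge(1+u^2)^{1/2}\ge1+(2^{1/2}-1)u^2$. Where $|u|>1$ it gives $\phi^*\ge2^{1/2}+2^{-1/2}(|u|-1)$. In both cases $\Delta\ge\frac13\tau(u)^2+\frac23|u-\tau(u)|$, so that

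$$K\tau(u)^2+|u-\tau(u)|\le(3K+\tfrac32)\Delta. \tag{6}$$

Now evaluate these functions at $\xi$. Since $|\tau|\le1$ and $0\le w\le1$, condition (2) yields

$$\begin{aligned}E[\tau(u)w]&\le E\tau(u)+E[1-w]\le K\,E[\tau(u)^2]+E[1-w]\\&\le K\,E[\tau(u)^2w]+(K+1)E[1-w].\end{aligned}$$

Combining this with (5) and (6), we obtain

$$L\,E[(\phi-1)w]\le(K+1)E[1-w]+(3K+\tfrac72)E[\Delta w].$$

Because $K+1\le L/4$ and $3K+\frac72\le3L/4$, it follows that

$$E[\phi w]\le Ew+\tfrac14E[1-w]+\tfrac34E[\Delta w]=\tfrac14+\tfrac34E[\phi^*w],$$

which is (4).

For $0\le k\le n$ define

$$\Phi_k(y)=\big(E[\Phi(L\varepsilon_1y_1,\dots,L\varepsilon_ky_k,y_{k+1},\dots,y_n)^2]\big)^{1/2}.$$

By Minkowski's inequality $\Phi_k$ is convex in each variable. It is obtained from $\Phi_{k-1}$ by applying the operation $\phi\mapsto\phi^*$ to the $k$th variable. The function $\Phi_n=\Phi^*$ is also even in each variable, and so it is nondecreasing in each $|y_i|$. Thus for $\eta>0$ the weight $w=1/(\eta+\Phi^*)$, as a function of any one variable, is largest at $0$.

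Let $\delta_1,\dots,\delta_n$ be independent of each other and of $X$, with $P[\delta_i=0]=\frac14$ and $P[\delta_i=1]=\frac34$. Put $X^{(k)}=(\delta_1X_1,\dots,\delta_kX_k,X_{k+1},\dots,X_n)$. Fix all coordinates of $X^{(k-1)}$ except the $k$th, apply (4), and integrate. Since $\phi^*(0)=\phi(0)$, the result is

$$E[(\Phi_{k-1}w)(X^{(k-1)})]\le E[(\Phi_kw)(X^{(k)})].$$

Hence $E[(\Phi w)(X^{(0)})]\le E[(\Phi^*w)(X^{(n)})]\le1$. Letting $\eta\downarrow0$ gives (3). ∎

**PROOF OF THEOREM 1.** Integrating the tail bound of [17] for symmetric signs shows that there is an absolute constant $C_0$ with

$$(E|S_N(\varepsilon y)|^p)^{1/p}\le C_0\big(p^{1/2}\Lambda(y)+p\|A(y)\|\big)$$

for all $N$, $y$ and $p\ge2$. Fix $x\ge1$ and $M$, and let $\Phi(y)=\max_{N\le M}|S_N(y)|^x$. The diagonal vanishes, so $S_N(y)$ is affine in each $y_i$ and $\Phi$ is convex in each $y_i$. The sequence $S_N(\varepsilon y)$ is a martingale, and Doob's inequality with $p=2x$ gives

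$$\Phi^*(y)^{1/x}\le4C_0L^2\big(x^{1/2}\Lambda(y)+x\|A(y)\|\big).$$

By (3) and Markov's inequality, $P[\Phi(X)>e^x\Phi^*(X)]\le e^{-x}$. Letting $M\to\infty$, we obtain (1) with $B=4eC_0L^2\le100eC_0(1+K)^2$.

For the convergence, let $\rho_M(y)^2$ be the sum of $a_{ij}^2y_i^2y_j^2$ over $\max(|i|,|j|)>M$, and take $\Phi(y)=\max_{M\le N\le M'}|S_N(y)-S_M(y)|$. Doob's inequality with $p=2$ gives $\Phi^*\le3L^2\rho_M$. Using (3) and letting $M'\to\infty$, we find that for $\beta>0$

$$P\big[\sup\nolimits_{N\ge M}|S_N-S_M|>\beta,\ \rho_M(X)\le\beta^2\big]\le3L^2\beta .$$

On $[\Lambda(X)<\infty]$ we have $\rho_M(X)\to0$. Thus $\omega=\lim_M\sup_{N,N'\ge M}|S_N-S_{N'}|$ satisfies $P[\omega>2\beta,\ \Lambda(X)<\infty]\le3L^2\beta$. It remains to let $\beta\downarrow0$. ∎

Diagonal terms $D_i$, such as the $a_{ii}(X_i^2-EX_i^2)$ of [19], form a sum of independent variables. If they are $K$-balanced, the same argument with Khintchine's inequality gives

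$$P\Big[\sup\nolimits_N\Big|\sum\nolimits_{|i|\le N}D_i\Big|>2eL\Big(2x\sum\nolimits_iD_i^2\Big)^{1/2}\Big]\le e^{-x}\qquad\text{for }x\ge1 .$$

This extends the subgaussian bound of [7] to summands with different distributions, and in particular to arbitrary weights.

We now give examples of (2). Suppose $\xi$ has mean zero and variance $\sigma^2\in(0,\infty)$, and let $v=E[\tau(\xi/\sigma)^2]$. If $|s|\sigma\le1$, then $|E\tau(s\xi)|\le E(|s\xi|-1)^+\le s^2\sigma^2$ and $E[\tau(s\xi)^2]\ge s^2\sigma^2v$. If $|s|\sigma>1$, then $E[\tau(s\xi)^2]\ge v$. Hence $\xi$ is $(1/v)$-balanced.

Suppose instead that $h(t)=P[|\xi|>t]$ varies regularly with exponent $-\alpha$. The quantity $|E\tau(\xi/t)|$ is at most $t^{-1}\int_0^th$, and it is at most $t^{-1}\int_t^\infty h$ if $E\xi=0$. Since $E[\tau(\xi/t)^2]\ge h(t)$, Karamata's theorem shows that (2) holds for some $K$ if $0<\alpha<1$, even for positive $\xi$, and also if $\alpha>1$ and $E\xi=0$.

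A zero mean alone is not enough. If $E\xi=0$, $\xi$ is bounded below and $h(t)=1/(t\log^2t)$ for large $t$, then $|E\tau(\xi/t)|/E[\tau(\xi/t)^2]\sim\frac12\log t$.

When the variances are finite, the dependence on $K$ can be removed by enlarging the normalization. The next result applies in particular to all the variables considered in [19].

**COROLLARY 1.** *Let the $X_i$ have zero means and finite variances $\sigma_i^2$, and put $R_i=|X_i|+\sigma_i$. Then both conclusions of Theorem 1 hold with $\Lambda(R)$ and $A(R)$ in place of $\Lambda(X)$ and $A(X)$, and with an absolute constant $B$.*

**PROOF.** Let $\tilde X_i=X_i+\sigma_i\varepsilon_i'$, where the $\varepsilon_i'$ are new independent signs. This variable has mean zero and variance $2\sigma_i^2$, and $P[|\tilde X_i|\ge\sigma_i]\ge\frac12$. By the first example it is $4$-balanced. For $\Phi$ as in Theorem 2, Jensen's inequality, used one coordinate at a time, gives $\Phi(X)\le E[\Phi(\tilde X)\mid X]$. Moreover $\Phi^*(\tilde X)\le\Phi^*(R)$. Hence $E[\Phi(X)/\Phi^*(R)]\le1$ with $L=21$, and the proof of Theorem 1 applies. ∎

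Theorem 2 is not restricted to degree two or to real coefficients. It shows that, at small levels, a test based on random changes of sign keeps its level for balanced variables once the critical value is multiplied by a constant.

**COROLLARY 2.** *Let $X_1,\dots,X_n$ be independent and $K$-balanced, and let $F(y)=\sum_{i_1<\dots<i_d}b_{i_1\cdots i_d}\,y_{i_1}\cdots y_{i_d}$, $d\ge1$, have coefficients in a normed space. Let $t_\alpha(y)$ be the largest $t$ with $P[\|F(\varepsilon y)\|\ge t]\ge\alpha$. Then, with $L=4K+5$,*

$$P\big[\|F(X)\|>2(16L)^d\,t_\alpha(X)\big]\le\alpha\qquad\text{for }0<\alpha\le16^{-d}.$$

**PROOF.** Write $\alpha=4^{-dp}$, so that $p\ge2$, and let $m_p(y)=(E\|F(\varepsilon y)\|^p)^{1/p}$. The Bonami–Borell inequality ([2], Section 3.2) gives $m_{2p}\le[(2p-1)/(p-1)]^{d/2}m_p\le3^{d/2}m_p$. By the Paley–Zygmund inequality,

$$P[\|F(\varepsilon y)\|\ge m_p(y)/2]\ge(1-2^{-p})^2\,3^{-dp}\ge\alpha ,$$

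and so $m_p\le2t_\alpha$. For $\Phi=\|F\|^{p/2}$ we then have $\Phi^*=(L^dm_p)^{p/2}\le(2L^dt_\alpha)^{p/2}$. The event in the statement therefore implies $\Phi(X)>\Phi^*(X)/\alpha$, and (3) completes the proof. ∎

Finally, for identically distributed variables, (2) is exactly what is needed. The equivalence of (a) and (b) below is essentially Griffin's theorem [9] and is included for comparison.

**THEOREM 3.** *If the $X_i$ have a common nondegenerate distribution, the following are equivalent.*

(a) *$X_1$ is $K$-balanced for some finite $K$.*

(b) *The ratios $\sum_1^nX_i/(\sum_1^nX_i^2)^{1/2}$ are bounded in probability.*

(c) *There is a finite $B$ such that (1) holds for every matrix.*

(d) *For every matrix, $S_N$ converges almost surely if $\Lambda(X)<\infty$ almost surely.*

(e) *For every matrix, $S_N$ converges almost surely if $S_N^{(s)}$ does.*

(f) *For every matrix, $S_N$ converges almost surely if it converges in probability.*

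*Moreover, the least $K$ in (a) and the least $B$ in (c) satisfy $c(1+K)^2\le B\le C(1+K)^2$, where $c$ and $C$ are positive absolute constants.*

**PROOF.** Assume (a). Theorem 2 with $\Phi(y)=|\sum_1^ny_i|$ gives (b). Theorem 1 gives (c), (d) and the upper bound for $B$. Statements (e) and (f) follow from (d) and the second of the following two facts, neither of which requires (a).

(i) $\Lambda(X)<\infty$ almost surely if and only if $\Lambda(X-X')<\infty$ almost surely.

(ii) Both are almost surely finite if either $\{S_N\}$ or $\{S_N^{(s)}\}$ is bounded in probability.

To prove these we use the decoupling theorem of [4]. For independent $Z_i$, an independent copy $\{Z_i'\}$, and functions with $f_{ij}(y,z)=f_{ji}(z,y)$, it says that each of the finite sums $\sum_{i\ne j}f_{ij}(Z_i,Z_j)$ and $\sum_{i\ne j}f_{ij}(Z_i,Z_j')$ dominates the other, in the sense that $P[|\Sigma_1|\ge t]\le C_1P[C_1|\Sigma_2|\ge t]$ for all $t>0$ with an absolute constant $C_1$.

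As in [19], take four independent copies of $X$ and set $U=X-X'''$ and $V=X'-X''$. Choose $b>0$ with $P[|X_1|\le b]\ge\frac12$. Since $|\tau(y+z)|\le|\tau(y)|+|\tau(z)|$, we have

$$E[\tau(sU_1)^2]\le4E[\tau(sX_1)^2],\qquad E[\tau(sX_1)^2]\le4E[\tau(sU_1)^2]+2\tau(sb)^2,$$

the second by restricting to $[|X_1'''|\le b]$. Also $\tau(sb)^2E[\tau(U_1/b)^2]\le E[\tau(sU_1)^2]$, and $E[\tau(U_1/b)^2]>0$ by nondegeneracy. Thus $E[\tau(sU_1)^2]$ and $E[\tau(sX_1)^2]$ are comparable uniformly in $s$.

By the three-series theorem, for constants $0\le c_i\le\infty$ the series $\sum c_iU_i^2$ is therefore almost surely finite if and only if $\sum c_iX_i^2$ is. Two applications of Fubini's theorem now show that

$$\sum a_{ij}^2U_i^2V_j^2<\infty\ \text{ a.s.}\quad\text{if and only if}\quad\sum a_{ij}^2X_i^2(X_j')^2<\infty\ \text{ a.s.} \tag{7}$$

An increasing sequence has an almost surely finite limit exactly when it is bounded in probability. Hence (i) follows from (7) by decoupling.

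For (ii), let $W_N=\sum_{|i|,|j|\le N}a_{ij}U_iV_j$. This is the decoupled version of $S_N^{(s)}$. It is also a signed sum of four variables, each distributed as the decoupled version of $S_N$. Under either hypothesis, then, $\{W_N\}$ is bounded in probability. Given all the $|U_i|$ and $|V_j|$, the variable $W_N$ has second moment $\gamma_N^2=\sum_{|i|,|j|\le N}a_{ij}^2U_i^2V_j^2$ and fourth moment at most $9\gamma_N^4$. So $W_N^2\ge\gamma_N^2/2$ with conditional probability at least $1/36$. It follows that $\{\gamma_N\}$ is bounded in probability. Both series in (7) are then finite, and decoupling gives (ii).

We turn to the converse statements. Take $s$ with $m=E\tau(sX_1)>0$, and set $q=E[\tau(sX_1)^2]$ and $\kappa=m/q$. The least $K$ in (a) is the supremum of these numbers $\kappa$, or zero if there are none. Since $m^2\le q$, we have $m\le\kappa^{-1}$ and $q\le\kappa^{-2}$. Put $G_l=s\sum_1^lX_i$ and $H_n=s^2\sum_1^nX_i^2$. For $0<\eta\le1$,

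$$P\big[H_n<\eta^2,\ \max\nolimits_{l\le n}|G_l-lm|<\eta\big]\ge1-2nq/\eta^2. \tag{8}$$

Indeed, Markov's and Kolmogorov's inequalities give this for the variables $\tau(sX_i)$, and no truncation occurs when $\sum_1^n\tau(sX_i)^2<1$. For the matrix with $a_{ij}=s^2$ when $1\le i\ne j\le n$, and zeros elsewhere,

$$S_n=G_n^2-H_n,\qquad\|A(X)\|\le\Lambda(X)\le H_n. \tag{9}$$

Suppose that (c) holds and that $\kappa\ge50$. Choose $n$ with $\frac16\le nq\le\frac15$, and take $\eta=1$. By (8) and (9), with probability at least $\frac35>e^{-1}$ we have both $S_n>(\kappa/6-1)^2-1\ge\kappa^2/50$ and $\Lambda(X)+\|A(X)\|<2$. Thus (1) with $x=1$ forces $B\ge\kappa^2/100$. This proves (a), and it shows that $B\ge K^2/100$ when $K>50$.

To complete the lower bound we show that always $B\ge1/16$. Let $D^2=\sum_{1\le i\ne j\le n}X_i^2X_j^2$, with $n$ so large that $P[D>0]\ge0.9$. Take the $a_{ij}$, $1\le i<j\le n$, to be independent standard normal variables. Given $X$, the form $S_n$ is centered normal with variance $2D^2$, and $\Lambda(X)^2$ has mean $D^2$. Hence

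$$P[\,|S_n|>D/4,\ \Lambda(X)\le2D\,]\ge0.9\,(1-0.15-0.25)>e^{-1}.$$

The same inequality must hold for some nonrandom matrix, and on this event $|S_n|>(\Lambda(X)+\|A(X)\|)/16$.

It remains to show that (b), (d), (e) and (f) all fail when (a) does. Given $0<\eta\le\frac18$, we can then choose $s$ with $\kappa\ge4\eta^{-3}$. Take $n=\lceil1/m\rceil$, so that $1\le nm\le1+\eta$. By (8), with probability at least $1-\eta$,

$$H_n<\eta^2,\qquad|G_n-1|<2\eta,\qquad\max\nolimits_{l\le n}|G_l|<2. \tag{10}$$

This already contradicts (b). We call any interval of $n$ indices, together with the multiplier $s$, an *$\eta$-block*. By (10), its block sum $G_n$ imitates the constant $1$.

Divide the positive integers into consecutive $\eta_k$-blocks with $\eta_k=2^{-k-3}$. Use the matrix of (9) on each block and zeros elsewhere. By the Borel–Cantelli lemma, almost surely (10) holds on all but finitely many blocks. Then $\Lambda(X)<\infty$, while the contribution of the $k$th block to the form tends to $1$. So $S_N$ diverges almost surely and (d) fails. By (i), and Theorem 1 with $K=0$, the sequence $S_N^{(s)}$ converges almost surely, so (e) fails too.

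For (f) we need independent linear forms $Z_k$, each in finitely many of the $X_i$, with $Z_k\to0$ in probability and $\sum P[|Z_k|\ge1]=\infty$. If $X_1$ is unbounded, take sufficiently many copies of $X_1/r$ for each $r=1,2,\dots$ in turn. If $X_1$ is bounded, use instead $(\beta r)^{-1}\sum_{l=1}^r(X_{2l}-X_{2l-1})$, where $\beta>0$ satisfies $P[X_2-X_1\ge\beta]>0$.

Choose $\eta_k\le2^{-k-3}$ with $P[\eta_k|Z_k|>2^{-k}]\le2^{-k}$. Divide the positive integers into consecutive intervals $I_1,J_1,J_1',I_2,J_2,J_2',\dots$, so that $Z_k=\sum_{i\in I_k}c_iX_i$ and so that $J_k$ and $J_k'$ are $\eta_k$-blocks with multiplier $s_k$. For $i\in I_k$ put $a_{ij}=a_{ji}=c_is_k/2$ if $j\in J_k$, and $a_{ij}=a_{ji}=-c_is_k/2$ if $j\in J_k'$. All other entries are zero.

Let $\Gamma_k$ be the block sum over $J_k$ minus the block sum over $J_k'$, and let $\Gamma_{k,N}$ be the part of this difference with indices at most $N$. For $N\in I_k\cup J_k\cup J_k'$,

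$$S_N=\sum\nolimits_{l<k}Z_l\Gamma_l+Z_k\Gamma_{k,N}.$$

By (10) and the Borel–Cantelli lemma, almost surely for all large $k$ we have

$$|Z_k\Gamma_k|\le4\cdot2^{-k},\qquad\max\nolimits_N|\Gamma_{k,N}|\le4,\qquad\Gamma_{k,\max J_k}\ge\tfrac34 .$$

The first two inequalities show that $S_N$ converges in probability to $\sum_lZ_l\Gamma_l$. But almost surely $|Z_k|\ge1$ infinitely often, so by the third $S_N$ diverges almost surely. Thus (f) fails, and the proof is complete. ∎

## REFERENCES

[1] Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20** 335–402.

[2] de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.

[3] de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probability* **32** 1902–1933.

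[4] de la Peña, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. *Ann. Probability* **23** 806–816.

[5] Efron, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64** 1278–1302.

[6] Ge, L., Sang, H. and Shao, Q.-M. (2025). Self-normalized moderate deviations for degenerate $U$-statistics. arXiv:2501.03915.

[7] Giné, E., Götze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Probability* **25** 1514–1531.

[8] Götze, F., Sambale, H. and Sinulis, A. (2021). Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables. *Electron. J. Probab.* **26** no. 48.

[9] Griffin, P. S. (2002). Tightness of the Student $t$-statistic. *Electron. Comm. Probab.* **7** 181–190.

[10] Hanson, D. L. and Wright, F. T. (1971). A bound on tail probabilities for quadratic forms in independent random variables. *Ann. Math. Statist.* **42** 1079–1083.

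[11] Koning, N. W. (2023). Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153.

[12] Kwapień, S. and Szulga, J. (1991). Hypercontraction methods in moment inequalities for series of independent random variables in normed spaces. *Ann. Probability* **19** 369–379.

[13] Kwapień, S. and Woyczyński, W. A. (1987). Double stochastic integrals, random quadratic forms and random series in Orlicz spaces. *Ann. Probability* **15** 1072–1096.

[14] Meller, R. (2026). Moment estimates for chaoses with regular moment growth. arXiv:2610.05829.

[15] Panchenko, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probability* **31** 2068–2081.

[16] Pinelis, I. (2007). Exact inequalities for sums of asymmetric random variables, with applications. *Probab. Theory Related Fields* **139** 605–635.

[17] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Comm. Probab.* **18** no. 82.

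[18] Skórski, M. (2027). A sharp Hanson–Wright inequality by diagonal tilting. arXiv:2612.51047.

[19] Wright, F. T. (1973). A bound on tail probabilities for quadratic forms in independent random variables whose distributions are not necessarily symmetric. *Ann. Probability* **1** 1068–1070.
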